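# Minimax rates for the joint Euclidean mirror through shared Kantorovich potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint Euclidean mirror places a family of distributions, such as the responses of a language model under different settings, in $\mathbb R^c$ so that Wasserstein 1-distances become Euclidean. Given $n$ observations from each of $m$ distributions on $\mathbb R^q$, Baum et al. (2026) bound the uniform estimation error by a multiple of $m^{1/2}(\log^2 n/n)^{1/q}$, under a growth condition that forces $m=o(n^{1/q})$. We show that additional distributions help. Their estimator has uniform error $O(n^{-1/q})$ for all $m\le\exp(n^{1-2/q})$, and when no mirror value is isolated, pooling gives a uniform bound that decreases polynomially in $m$. Our main result is an estimator with mean error $O\{(mn)^{-1/q}+n^{-1/2}\}$ over a wide range of $m$, when $q>\max(2c,3)$, the mirror values are spread out and the distributions overlap. No smoothness is assumed, and we prove a lower bound that matches up to one logarithmic factor. The estimator uses the fact that all distributions near a line in the mirror share an almost optimal Kantorovich potential.

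**Keywords:** Euclidean mirror, minimax estimation, multidimensional scaling, Wasserstein distance.

## 1 Introduction

A large language model (LLM) with hidden weights can still be studied through the distribution of its embedded responses. Baum et al. (2026) represent a parameterized family of such distributions by a joint Euclidean mirror, which they estimate by classical multidimensional scaling (CMDS) of empirical Wasserstein distances. With $n$ responses in $\mathbb R^q$ at each of $m$ parameter values, their Theorem 1 bounds the largest error by

$$K m^{1/2}\left(\frac{\log^2 n}{n}\right)^{1/q},\qquad\text{provided that}\quad m\left(\frac{\log^2 n}{n}\right)^{1/q}\to0. \tag{1}$$

Their guarantees for the whole mirror and for parameter recovery rest on this bound.

The bound worsens as $m$ grows. Its factor $n^{-1/q}$ also looks unavoidable, since a single Wasserstein distance cannot be estimated polynomially faster (Liang, 2019; Niles-Weed and Rigollet, 2022). We show that the existence of a mirror links the distances so tightly that $n$ can be replaced by the total sample size $N=mn$. For exact mirrors, our results are as follows.

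| Result | Additional conditions | Loss | Rate |
|---|---|---|---|
| Theorem 1 | none | uniform | $n^{-1/q}+\sqrt{\log m/n}$ |
| Theorem 2 | no isolated mirror values | uniform | $(\log N/N)^{1/(q+d)}+\sqrt{\log N/n}$ |
| Theorem 3 | spread, overlap, $q>\max(2c,3)$, $n^{c/q}\le m\le e^{n^{1/3}}$ | mean | $N^{-1/q}+n^{-1/2}$ |

Here $d$ is the parameter dimension. Theorem 4 shows that the last rate is minimax up to a logarithm. It also shows that, for $c=1$, the terms involving $q$ in the first two rates are optimal up to logarithms.

Section 2 gives the model and discusses earlier work. Section 3 constructs the estimators, Section 4 states their guarantees, and Section 5 gives two examples. Proofs are in Appendix A.

## 2 Background and setup

Write $\mu\phi=\int\phi\,d\mu$, and let $\Phi$ be the set of 1-Lipschitz functions on $\mathbb R^q$ that vanish at the origin. Kantorovich–Rubinstein duality states that

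$$W_1(\mu,\mu')=\max_{\phi\in\Phi}\,(\mu'-\mu)\phi$$

for probability measures with finite first moments (Villani, 2009, Chapter 5). We call a maximizer a *potential* from $\mu$ to $\mu'$.

**Definition 1** (Baum et al., 2026). A *joint Euclidean mirror* for $\{F_x:x\in\mathcal X\subset\mathbb R^d\}$ is a continuous map $f:\mathcal X\to\mathbb R^c$ with $\|f(x)-f(x')\|=W_1(F_x,F_{x'})$ for all $x,x'$.

We observe independent samples of size $n$ from $F_i=F_{x_i}$, $i\in[m]$, and wish to estimate $z_i=f(x_i)$. Throughout, $q\ge3$, $m\ge2$, and $n$ is a multiple of four. We allow the mirror to be inexact.

**Assumption 1.** For every $i$, $\int e^{\gamma\|y\|^2}dF_i(y)\le C_{\mathcal F}$, where $\gamma>0$.

**Assumption 2.** The points $z_1,\dots,z_m\in\mathbb R^c$ have diameter at most $D$ and empirical covariance at least $\lambda\mathbf I_c$, where $\lambda>0$. Their distances $\Delta_{ij}=\|z_i-z_j\|$ satisfy $|W_1(F_i,F_j)-\Delta_{ij}|\le\zeta$ for some $\zeta\in[0,1]$.

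With $\zeta=0$, these are the conditions behind (1), without the growth condition. Mirrors are determined only up to a rigid motion $U$, so we use the losses

$$\mathsf L_\infty=\inf_U\max_i\|U\hat z_i-z_i\|,\qquad \mathsf L_1=\inf_U\frac1m\sum_i\|U\hat z_i-z_i\|.$$

If the $z_i$ are centered, our upper bounds hold with $U$ orthogonal. The uniform bounds therefore control the same $2\to\infty$ norm as (1). The letters $C$ and $K$ denote constants that depend only on the dimensions and on the fixed constants in the assumptions. They never depend on $m$, $n$, $\zeta$, or the resolution $r_0$ introduced below.

Euclidean mirrors originate in the work of Athreya et al. (2025) on networks. Acharyya et al. (2025) prove concentration for embeddings of generative models based on mean responses. Perturbation bounds for CMDS are given by Arias-Castro et al. (2020), and Vishwanath and Arias-Castro (2025) find its minimax rates when the noise is independent across pairs. Empirical Wasserstein distances are dependent and biased, so their errors need not average out in that way. Rana et al. (2025) use the low rank of Wasserstein distance matrices to reduce the number of entries that must be computed.

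The closest way of borrowing strength across distributions is to pool nearby parameter values. For Lipschitz conditional laws, this estimates $F_x$ at the minimax rate $N^{-1/(q+d)}$ (Bénézet et al., 2024; Park et al., 2026). Corollary 1 shows that the mirror can be estimated polynomially faster than that.

## 3 Methodology

Our procedure has three steps:

1. Construct a rough pilot mirror.
2. Learn one potential for each line through the pilot mirror.
3. Evaluate these potentials on fresh data, and apply CMDS to the resulting distances.

If $z_i$ and $z_j$ lie on the segment between two other mirror values, the triangle inequality forces a potential for the outer pair to be optimal for the inner pair. Moving a distance $\rho$ off the segment costs only about $\rho^2$, so a rough pilot suffices. This quadratic effect is familiar from transport rays (Evans and Gangbo, 1999) and from isometric embeddings of normed spaces (Figiel, 1968). We apply it in the mirror space.

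Split each sample into four equal parts, with empirical measures $\hat F_i^1,\dots,\hat F_i^4$. For a symmetric matrix $\hat{\boldsymbol\Delta}$, let $\mathrm{CMDS}_c(\hat{\boldsymbol\Delta})=\hat{\mathbf V}\hat{\boldsymbol\Lambda}^{1/2}$ be formed from the top $c$ eigenpairs of $-\frac12\mathbf H\hat{\boldsymbol\Delta}^{\odot2}\mathbf H$. Here $\mathbf H$ is the centering matrix, and negative eigenvalues are replaced by zero.

**The pilot mirror.** The pilot searches for groups of samples that can safely be pooled. It then assigns each sample to a group by the minimum distance method of Yatracos (1985). Fix $\rho\in(0,1/2]$, let $C_0$ be the constant of Lemma 1 in Appendix A.1, and put

$$\eta=5C_0\rho,\qquad k_0=\lceil\rho^{-q}/n\rceil,\qquad k=(10c)^c\,\lceil\log_2\{(D+1)/\rho\}\rceil\,k_0 .$$

For $S\subset[m]$, let $F_S$ and $\hat F_S$ be the averages of $F_i$ and $\hat F_i^1$ over $S$. Call $S$ *homogeneous* if $|S|=k$ and $W_1(\hat F_T,\hat F_S)\le4\eta$ for every $T\subset S$ of size $k_0$.

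> **Algorithm 1: Pilot mirror**
>
> 1. If $k_0=1$ or no set is homogeneous, set $\tilde F_i=\hat F_i^1$ and go to line 4.
> 2. Choose a maximal collection $\mathcal C$ of measures $\hat F_S$, with $S$ homogeneous, whose pairwise distances exceed $24\eta$. Let $\mathcal A$ contain one potential for each ordered pair in $\mathcal C$.
> 3. Let $\tilde F_i$ minimize $\max_{\phi\in\mathcal A}|(\mu-\hat F_i^2)\phi|$ over $\mu\in\mathcal C$.
> 4. Return the rows $\tilde z_i$ of $\mathrm{CMDS}_c$ applied to the matrix $\min\{W_1(\tilde F_i,\tilde F_j),D\}$.

**Potentials along lines.** An oriented line is a pair $\ell=(u,b)$, with $u$ a unit vector in $\mathbb R^c$ and $b\in u^\perp$. Set $d\ell=db\,du$, where $du$ is the uniform probability measure on the sphere. Let $\Pi_u$ be the projection onto $u^\perp$, and let $\kappa_h$ be the uniform density on the centered ball of radius $h$ in $u^\perp$. For $c=1$, the space $u^\perp$ is a point of unit mass and $\kappa_h=1$. Define

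$$\kappa_{h,i}(\ell)=\kappa_h(\Pi_u\tilde z_i-b),\qquad \beta_i(\ell)=\frac1m\sum_j\kappa_{\rho,j}(\ell)\langle u,\tilde z_i-\tilde z_j\rangle .$$

We would like to maximize

$$\sigma_\ell(\phi)=\frac1m\sum_i\beta_i(\ell)\,\kappa_{\rho,i}(\ell)\,F_i\phi,$$

which measures how fast $F_i\phi$ increases along the tube of radius $\rho$ around $\ell$. This tube holds too few observations to resolve the finest features of $\phi$. We therefore use wider tubes for finer features.

Let $[y]_s$ be the center of the dyadic cube of side $2^{-s}$ containing $y$, with $[y]_{-1}=0$. Set $\phi_s(y)=\phi([y]_s)-\phi([y]_{s-1})$. With

$$J=\lfloor q^{-1}\log_2N\rfloor,\qquad h_s=\max\{\rho,(2^{sq}/N)^{1/c}\}, \tag{2}$$

define

$$\hat\sigma_\ell(\phi)=\sum_{s=0}^J\frac1m\sum_i\beta_i(\ell)\,\kappa_{h_s,i}(\ell)\,\hat F_i^3\phi_s .$$

Maximizing $\hat\sigma_\ell$ over $\Phi$ is a finite linear program over a polytope that does not depend on $\ell$. Taking the first optimal vertex, with a fixed Lipschitz extension, gives a measurable maximizer.

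**The distance matrix.** For each pair, we average the potentials of the lines passing near both pilot points. The weights are

$$\omega_{ij}(\ell)=\kappa_{\rho,i}(\ell)\kappa_{\rho,j}(\ell)\langle u,\tilde z_j-\tilde z_i\rangle_+,\qquad\Omega_{ij}=\int\omega_{ij}(\ell)\,d\ell .$$

> **Algorithm 2: Mirror estimation with shared potentials**
>
> 1. Compute $\tilde z_1,\dots,\tilde z_m$ by Algorithm 1.
> 2. For each line $\ell$, let $\hat\phi_\ell$ maximize $\hat\sigma_\ell$ over $\Phi$.
> 3. Set $\hat\phi_{ij}=\Omega_{ij}^{-1}\int\omega_{ij}(\ell)\hat\phi_\ell\,d\ell$, or $\hat\phi_{ij}=0$ if $\Omega_{ij}=0$.
> 4. For $i<j$, let $\hat\Delta_{ij}=\hat\Delta_{ji}$ be $(\hat F_j^4-\hat F_i^4)\hat\phi_{ij}$ clipped to $[0,D]$. Set $\hat\Delta_{ii}=0$.
> 5. Return the rows $\hat z_i$ of $\mathrm{CMDS}_c(\hat{\boldsymbol\Delta})$.

### 3.1 Parameter recovery

Neither algorithm uses the labels $x_i$. A sample with unknown parameter $x^*$ can therefore be appended as index $m+1$. Following Baum et al. (2026), one forms the Delaunay interpolant $\hat f$ of the labeled rows and chooses $\hat x$ to minimize $\|\hat f(x)-\hat z_{m+1}\|$.

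## 4 Theoretical results

We begin with a deterministic bound for individual rows of CMDS. Given $\hat{\boldsymbol\Delta}$, put

$$e_{ij}=|\hat\Delta_{ij}^2-\Delta_{ij}^2|,\qquad e_i=\frac1m\sum_je_{ij},\qquad\bar e=\frac1m\sum_ie_i .$$

**Proposition 1.** *Let the $z_i$ be centered and satisfy Assumption 2. Let $\hat{\boldsymbol\Delta}$ be symmetric with entries in $[0,D+1]$. Then the rows $\hat z_i$ of $\mathrm{CMDS}_c(\hat{\boldsymbol\Delta})$ satisfy $\mathsf L_1\le K\bar e$. If $\bar e\le1/K$, there is an orthogonal $U$ with $\|U\hat z_i-z_i\|\le K(e_i+\bar e)$ for every $i$.*

This already removes the factor $m^{1/2}$ and the logarithm from (1), for the same estimator.

**Theorem 1.** *Under Assumptions 1 and 2, let $t>0$ and suppose that*

$$\varepsilon=n^{-1/q}+\sqrt{(\log m+t)/n}+\zeta\le1/K .$$

*Then CMDS of the empirical Wasserstein distances has $\mathsf L_\infty\le K\varepsilon$ with probability at least $1-e^{-t}$.*

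*Proof.* See Appendix A.2 for both statements. ∎

For exact mirrors, consistency thus needs only $\log m=o(n)$. To go below $n^{-1/q}$ uniformly, every distribution must have neighbors.

**Assumption 3.** For some $a>0$, all $i$ and all $r\in(0,1]$, at least $amr^d$ indices $j$ satisfy $\Delta_{ij}\le r$.

This holds for every Lipschitz mirror sampled on a regular grid in $[0,1]^d$.

**Theorem 2.** *Under Assumptions 1–3, suppose that*

$$K(\log N/N)^{1/(q+d)}+\sqrt{\log N/n}+\zeta\le\rho\le1/K .$$

*Then Algorithm 1 has $\mathsf L_\infty\le K\rho$ with probability at least $1-4e^{-n\rho^2}$.*

*Proof.* See Appendix A.3. ∎

The main theorem removes $d$ from the exponent. It replaces Assumption 3 by two other conditions.

**Assumption 4** (Spread). For some $r_0\in(0,1/2]$, every ball of radius $r\ge r_0$ contains at most $Amr^c$ of the $z_i$.

**Assumption 5** (Overlap). The densities $p_i$ of the $F_i$ with respect to some measure $\nu$ satisfy $\int(m^{-1}\sum_ip_i^2)^{1/2}d\nu\le M$.

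Assumption 4 holds with $r_0=m^{-1/c}$ for a bi-Lipschitz mirror on a regular grid with $c=d$, the natural setting for parameter recovery. Assumption 5 holds if $F_i\le M\nu$ for a probability measure $\nu$, which may be unknown and singular.

**Theorem 3.** *Suppose that Assumptions 1, 2 and 4 hold, $q>\max(2c,3)$ and $\log m\le n^{1/3}$. Run Algorithm 2 with*

$$\rho=\max\left\{(\log N/N)^{1/(2q-1)},\ \sqrt{\log N/n},\ r_0,\ \zeta\right\}, \tag{3}$$

*capped at $1/2$.*

*(a) If Assumption 5 holds, or if $c=1$, then*

$$\mathbb E\,\mathsf L_1\le K\left\{N^{-1/q}+n^{-1/2}+r_0^2\log(1/r_0)+\zeta\right\}.$$

*(b) Without Assumption 5, the same bound holds with $N^{-2/(2q+c-1)}\log N$ in place of $N^{-1/q}$. For this, include $N^{-1/(2q+c-1)}$ in the maximum (3), and replace (2) by $h_s=\rho$ and $J=\lfloor q^{-1}\log_2(N\rho^{c-1})\rfloor_+$.*

*Proof.* See Appendix A.4. ∎

If $r_0=m^{-1/c}$ and $m\ge n^{c/q}$, then $r_0^2\log(1/r_0)\le CN^{-1/q}$. For an exact mirror, part (a) then reads

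$$\mathbb E\,\mathsf L_1\le K\{(mn)^{-1/q}+n^{-1/2}\}. \tag{4}$$

This is the parametric rate once $m\ge n^{q/2-1}$.

In the following lower bounds, $\zeta=0$, and the fixed constants in the assumptions take suitable values that depend only on the dimensions.

**Theorem 4.** *(a) Let $c\le q$, $m\ge K$ and $r_0=m^{-1/c}$. For every estimator, some family satisfying Assumptions 1, 2, 4 and 5 has*

$$\mathbb E\,\mathsf L_1\ge K^{-1}\{N^{-1/q}/\log N+n^{-1/2}\}.$$

*(b) Let $c=1$ and $n\ge K$. For every estimator, some family satisfying Assumptions 1 and 2 has $\mathsf L_\infty\ge n^{-1/q}/(K\log n)$ with probability at least $1/4$. If Assumption 3 is also imposed, the same holds with the bound $\min\{n^{-1/q},N^{-1/(q+d)}\}/(K\log N)$.*

*Proof.* See Appendix A.5. ∎

For $d=1$, the families in part (b) also satisfy Assumptions 4 and 5. Hence the mean loss in (4) cannot in general be replaced by the uniform loss.

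We turn to the whole mirror. Suppose that $f$ is $\Lambda$-Lipschitz, $\mathsf L_\infty\le\varepsilon$, and the Delaunay simplices have diameter at most $\varepsilon'$. The interpolant is a convex combination of vertex estimates, so after alignment $\|\hat f-f\|\le\varepsilon+\Lambda\varepsilon'$ on the convex hull of the design. If $x^*$ lies in that hull and $\|f(x)-f(x')\|\ge a'\|x-x'\|$, comparing $\hat x$ with $x^*$ in Section 3.1 gives

$$\|\hat x-x^*\|\le(4\varepsilon+2\Lambda\varepsilon')/a' .$$

Theorems 1 and 2 thus give rates for both remaining tasks of Baum et al. (2026). In integrated loss, we obtain the minimax rate up to a logarithm with no relation between $m$ and $n$.

**Corollary 1.** *Let $c\le d$ and $q>\max(2c,3,d+1)$. Let the $x_i$ be the centers of a partition of $[0,1]^d$ into $m$ equal dyadic cubes. Consider families satisfying Assumptions 1 and 5 that have a $\Lambda$-Lipschitz mirror $f$ for which $f(X)$, with $X$ uniform, has density at most $A$. For suitable values of these constants,*

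$$\frac1K\left(\frac{N^{-1/q}}{\log N}+m^{-1/d}\right)\le\inf_{\hat f}\sup\mathbb E\inf_U\int_{[0,1]^d}\|U\hat f-f\|\le K\left(N^{-1/q}+m^{-1/d}\right).$$

*The upper bound holds for all values of the constants.*

*Proof.* See Appendix A.6. ∎

## 5 Illustrative examples

### 5.1 Gaussian location families

Identify $\mathbb R^c$ with a subspace of $\mathbb R^q$, and let $F_x=\mathcal N(f(x),\mathbf I_q)$ with $f$ bounded and continuous. Then $f$ is a mirror. Assumption 5 holds because the densities have an integrable envelope. The shared potential for a line with direction $u$ is $y\mapsto\langle u,y\rangle$.

### 5.2 An exact mirror with hidden fine structure

Potentials can be much more complicated than this. Let $\nu$ be uniform on the unit ball of $\mathbb R^q$. For $v\in\mathbb R^c$ with $\|v\|\le1$, set

$$P_v(dy)=(1+\langle v,y\rangle/2)\,\nu(dy).$$

Duality, linearity in $v$ and rotation invariance give $W_1(P_v,P_{v'})=\alpha\|v-v'\|$, where $\alpha\in(0,1/2]$ depends only on $q$.

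Given an integer $R$, put $\delta=R^{-1/q}/8$. Place $R$ balls of radius $\delta$ in $[2,3]^q$, with centers at least $4\delta$ apart. Let $P_v^{(r)}$ be $P_v$ translated and scaled to the $r$th ball. For $\theta\in[-1,1]^R$ and vectors $v_i,w_i$ of norm at most one, define

$$F_i^\theta=\frac12P_{v_i}+\frac1{2R}\sum_{r=1}^RP^{(r)}_{\theta_rw_i},\qquad\bar\theta=\frac1R\sum_r|\theta_r| .$$

Then

$$W_1(F_i^\theta,F_j^\theta)=\frac\alpha2\left(\|v_i-v_j\|+\delta\bar\theta\,\|w_i-w_j\|\right). \tag{5}$$

Transport within each ball gives the upper bound. For the lower bound, choose on each ball a potential that vanishes at its center, and so is bounded by its radius. The gap between any two balls is at least the sum of their radii, so these potentials together form a 1-Lipschitz function.

For $w_i=v_i$, the points $\frac\alpha2(1+\delta\bar\theta)v_i$ form an exact mirror, while the potentials depend on the $R$ signs of $\theta$. All these families have bounded support and satisfy Assumption 5 with $M=3/2$.

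## 6 Discussion

Euclidean realizability is a source of statistical information. Under the conditions of (4), the curse of dimensionality is paid once, at the total sample size, and each individual distribution is then located at the parametric rate.

Several questions remain. Our upper and lower bounds differ by a logarithm, and the uniform lower bounds are proved only for $c=1$. We do not know the sharp mean rate when $q\le\max(2c,3)$, or without overlap when $c\ge2$. The tuning uses bounds on the model constants, and we have not tracked the dependence on $q$ or tested the method on LLM data. The subset search in Algorithm 1 is also expensive, although under (3) it is skipped whenever $m\le n^{1-1/q}$ and $n$ is large.

## A Proofs of theoretical results

The upper bounds use only three properties of the data: the observations are independent, each obeys the moment bound of Assumption 1, and the laws within each quarter of sample $i$ average to $F_i$. Appendix A.6 uses this extra generality.

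### A.1 Empirical measures

We use the standard dyadic argument, as in Fournier and Guillin (2015). Let $\mathcal Q_s$ be the dyadic cubes of side $2^{-s}$. For $Q\in\mathcal Q_0$, let $w_Q$ be the norm of its center. For $Q\in\mathcal Q_s$ with $s\ge1$, let $w_Q=\sqrt q\,2^{-s}$. For $\phi\in\Phi$, the function $\phi_s$ is constant on each $Q\in\mathcal Q_s$, and

$$|\phi_s|\le w_Q\ \text{ on }Q,\qquad\Big|\phi-\sum_{s=0}^J\phi_s\Big|\le\sqrt q\,2^{-J}. \tag{6}$$

If $\mu$ obeys the moment bound, the masses of unit cubes have Gaussian decay. Cauchy–Schwarz within each unit cube then gives

$$\sum_{Q\in\mathcal Q_s}w_Q\,\mu(Q)^{1/2}\le C2^{s(q/2-1)}. \tag{7}$$

**Lemma 1.** *Let $Y_1,\dots,Y_p$ be independent and obey the moment bound, with average law $\mu$ and empirical measure $\hat\mu$. There is $C_0=C_0(q,\gamma,C_{\mathcal F})\ge1$ such that, for $t>0$ and $\phi\in\Phi$,*

$$\mathbb P\{W_1(\hat\mu,\mu)>C_0(p^{-1/q}+\sqrt{t/p})\}\le e^{-t},\qquad\mathbb P\{|(\hat\mu-\mu)\phi|>C_0\sqrt{t/p}\}\le2e^{-t}.$$

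*Proof.* Since $\operatorname{Var}\hat\mu(Q)\le\mu(Q)/p$, (6) and (7) give $\mathbb EW_1(\hat\mu,\mu)\le C2^{-J}+Cp^{-1/2}2^{J(q/2-1)}$ for any $J\ge0$. Taking $J=\lfloor q^{-1}\log_2p\rfloor$ bounds this by $Cp^{-1/q}$.

Both statistics are $1/p$-Lipschitz in each observation. As in Kontorovich (2014), Jensen's inequality and symmetrization bound the conditional moment generating function of the $r$th Doob martingale difference by

$$\mathbb E\cosh(s\|Y_r-Y_r'\|/p)\le e^{Cs^2/p^2},$$

where $Y_r'$ is an independent copy of $Y_r$. Chernoff's bound finishes the proof. ∎

### A.2 Proofs of Proposition 1 and Theorem 1

Let $\mathbf Z$ have rows $z_i$, and write $\hat{\mathbf B}=-\frac12\mathbf H\hat{\boldsymbol\Delta}^{\odot2}\mathbf H=\mathbf Z\mathbf Z^\top+\mathbf E$. Then $|E_{ij}|\le(e_{ij}+e_i+e_j+\bar e)/2\le C$, so

$$\frac1m\sum_j|E_{ij}|\le e_i+\bar e,\qquad\|\mathbf E\|_F^2\le Cm^2\bar e .$$

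Suppose that $\bar e$ is below a small constant. Weyl's inequality gives $\hat{\boldsymbol\Lambda}\succeq(\lambda m/2)\mathbf I$. Since $\hat{\mathbf B}$ has bounded entries, the rows of $\hat{\mathbf Z}=\hat{\mathbf B}\hat{\mathbf V}\hat{\boldsymbol\Lambda}^{-1/2}$ have norm at most $C$. The eigenvalue equation gives

$$\hat{\mathbf Z}=\mathbf Z\mathbf A+\mathbf R,\qquad\mathbf A=\mathbf Z^\top\hat{\mathbf Z}\hat{\boldsymbol\Lambda}^{-1},\qquad\mathbf R=\mathbf E\hat{\mathbf Z}\hat{\boldsymbol\Lambda}^{-1},$$

and row $i$ of $\mathbf R$ has norm at most $C(e_i+\bar e)$.

Multiplying on the left by $\hat{\boldsymbol\Lambda}^{-1}\hat{\mathbf Z}^\top$ yields $\mathbf I=\mathbf A^\top\mathbf A+\hat{\boldsymbol\Lambda}^{-1}\hat{\mathbf Z}^\top\mathbf R$. Hence $\|\mathbf A^\top\mathbf A-\mathbf I\|\le C\bar e$, and $\mathbf A$ is within $C\bar e$ of its orthogonal polar factor. This proves the row bound, and averaging gives $\mathsf L_1\le C\bar e$.

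For larger $\bar e$, it suffices to note that $m^{-1}\sum_i\|\hat z_i\|^2\le c\|\hat{\mathbf B}\|/m\le C$, so that $\mathsf L_1\le C$ always. This proves Proposition 1.

For Theorem 1, apply Lemma 1 to each sample with $t+\log m$ in place of $t$. With probability at least $1-e^{-t}$, every empirical distance is within $2C_0\varepsilon$ of $\Delta_{ij}$. Proposition 1 now applies. ∎

### A.3 Proof of Theorem 2

Let $I=[m]$ if $k_0=1$. Otherwise, let $I$ be the set of $i$ for which at least $k$ indices $j$ satisfy $\Delta_{ij}\le\rho$.

**Lemma 2.** *Under Assumptions 1 and 2, let $\max\{\zeta,\sqrt{\log N/n}\}\le\rho\le1/2$. With probability at least $1-4e^{-n\rho^2}$, we have $W_1(\tilde F_i,F_i)\le80\eta$ for all $i\in I$.*

*Proof.* Apply Lemma 1 to every $S$ of size $k_0$ or $k$, with $p=|S|n/4$ and $t=|S|\log m+n\rho^2\le2|S|n\rho^2$. With probability at least $1-2e^{-n\rho^2}$, all these sets satisfy $W_1(\hat F_S,F_S)\le\eta$. This settles the case $k_0=1$. Assume now that $k_0\ge2$, that $I$ is nonempty, and that this event holds.

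*Each $F_i$ with $i\in I$ is near a candidate.* Let $S$ consist of $k$ indices within $\rho$ of $z_i$. Convexity gives $W_1(F_T,F_i)\le\rho+\zeta\le\eta$ for all nonempty $T\subset S$. Thus $S$ is homogeneous and $W_1(\hat F_S,F_i)\le2\eta$. By maximality, some $\mu_i\in\mathcal C$ has $W_1(\mu_i,F_i)\le26\eta$.

*There are at most $m$ candidates.* Let $S$ be homogeneous, and put $d_i=W_1(F_i,\hat F_S)\le D+2\eta$ for $i\in S$. Suppose that every $d_i$ exceeds $12\eta$. These numbers fall into at most $\lceil\log_2\{(D+1)/\rho\}\rceil$ intervals $(r,2r]$ with $r\ge12\eta$. One interval therefore contains at least $(10c)^ck_0$ of them.

The corresponding $z_i$ have diameter at most $4r+\zeta\le5r$, so they are covered by $(10c)^c$ cubes of diameter at most $r/2$. One cube contains a set $T$ of $k_0$ of these indices. For $i\in T$,

$$r<d_i\le W_1(F_i,F_T)+W_1(F_T,\hat F_T)+W_1(\hat F_T,\hat F_S)\le r/2+\zeta+5\eta\le r,$$

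a contradiction. Every candidate is thus within $12\eta$ of some $F_i$, and their separation gives $|\mathcal C|\le m$.

*Selection.* Write $\|\mu\|_{\mathcal A}=\max_{\phi\in\mathcal A}|\mu\phi|$, and note that $|\mathcal A|\le m^2$. Conditionally on the first quarter, apply Lemma 1 with $t=3\log m+n\rho^2\le4n\rho^2$. Except with probability $2e^{-n\rho^2}$, we get $\|\hat F_i^2-F_i\|_{\mathcal A}\le\eta$ for all $i$. Then, for $i\in I$,

$$W_1(\tilde F_i,\mu_i)=\|\tilde F_i-\mu_i\|_{\mathcal A}\le2\|\mu_i-\hat F_i^2\|_{\mathcal A}\le54\eta .$$

The triangle inequality proves the lemma. ∎

When $k_0\ge2$, we have $k_0\le2\rho^{-q}/n$. Since $\rho\ge n^{-1/2}$, it follows that

$$k\le Cm\rho^{-q}\log N/N. \tag{8}$$

Under the hypotheses of Theorem 2, this is at most $am\rho^d$, so $I=[m]$ in either case. On the event of Lemma 2, all pilot distances have error at most $160\eta+\zeta\le C\rho$. Proposition 1 completes the proof. ∎

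### A.4 Proof of Theorem 3

The next lemma controls the effect of widening a tube. It is a discrete form of the classical fact that the X-ray transform gains half a derivative in $L^2$ (Natterer, 1986).

**Lemma 3.** *Suppose that every ball of radius $r\ge\rho$ contains at most $Cmr^c$ pilot points. Then, for $h\ge\rho$ and real numbers $\xi_i$,*

$$\int\Big|\frac1m\sum_i\xi_i\{\kappa_{h,i}(\ell)-\kappa_{\rho,i}(\ell)\}\Big|^2d\ell\le\frac{Ch}m\sum_i\xi_i^2 .$$

*Proof.* The left side vanishes for $c=1$. For $c\ge2$, let $\Gamma=(\kappa_h-\kappa_\rho)*(\kappa_h-\kappa_\rho)$, a radial function on $\mathbb R^{c-1}$. It satisfies $\int\Gamma=0$, $\int|\Gamma|\le4$, and

$$|\Gamma(w)|\le Ch^{1-c}\mathbf 1\{\|w\|\le2h\}+C\rho^{1-c}\mathbf 1\{\|w\|\le2\rho\}.$$

Expanding the square, the left side equals $m^{-2}\sum_{i,j}\xi_i\xi_jH(\tilde z_i-\tilde z_j)$, where $H(v)=\int\Gamma(\Pi_uv)\,du$. The angle between $u$ and $v\ne0$ has density proportional to $\sin^{c-2}$. Therefore

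$$H(v)=C\|v\|^{1-c}\int_{\|w\|<\|v\|}\Gamma(w)\left(1-\frac{\|w\|^2}{\|v\|^2}\right)^{-1/2}dw, \tag{9}$$

and the set $\{u:\|\Pi_uv\|\le2r\}$ has measure at most $C\min(1,r/\|v\|)^{c-1}$.

The latter fact gives $|H(v)|\le C\max(\rho,\|v\|)^{1-c}$ for all $v$. If $\|v\|\ge4h$, then $\int\Gamma=0$ lets us subtract 1 from the last factor in (9). This gives $|H(v)|\le Ch^2\|v\|^{-c-1}$. Summing over shells of radii $r=\rho,2\rho,4\rho,\dots$, we obtain

$$\frac1m\sum_j|H(\tilde z_i-\tilde z_j)|\le C\sum_{r\le8h}r+Ch^2\sum_{r>8h}r^{-1}\le Ch .$$

The lemma follows from $2|\xi_i\xi_j|\le\xi_i^2+\xi_j^2$. ∎

We may assume that $\rho$ is below a small constant. Otherwise, using $\log m\le n^{1/3}$, the claimed rate is bounded below by a constant, while $\mathsf L_1\le C$ always.

**Step 1: the pilot.** The event of Lemma 2 fails with probability at most $4/N$, which contributes at most $C/N$ to the risk. Condition on the first two quarters, and assume that the event holds.

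Cover the $z_i$ by $C\rho^{-c}$ sets of diameter $\rho$. Any such set containing an index outside $I$ holds fewer than $k$ indices. By (8) and (3),

$$\frac{m-|I|}m\le C\rho^{-q-c}\frac{\log N}N\le C\rho^{q-c-1}\le C\rho^{\max(c,2)}. \tag{10}$$

For the pilot distance matrix, we therefore have $\bar e\le C\rho$, and $e_i\le C\rho$ for $i\in I$. After a rigid motion of the $z_i$, Proposition 1 gives

$$\|\tilde z_i-z_i\|\le C_1\rho\quad(i\in I),\qquad\|\tilde z_i\|\le C\quad(i\in[m]). \tag{11}$$

By Assumption 4, (10) and (11), each ball of radius $r\ge\rho$ holds at most $Cmr^c$ pilot points. Thus Lemma 3 applies. Covering the occupied part of a tube by $C/\rho$ balls of radius $\rho$ also gives

$$\frac1m\sum_i\kappa_{\rho,i}(\ell)\le C. \tag{12}$$

Consequently $\beta_i(\ell)$ is an affine function of $\tilde z_i$ whose coefficients are bounded uniformly in $\ell$. These coefficients vanish outside $\{\ell:\|b\|\le C\}$, a set of bounded measure. All integrals over lines below are restricted to that set.

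**Step 2: each tube has a good common potential.** For $\phi\in\Phi$, define the gaps

$$g_{ij}(\phi)=W_1(F_i,F_j)-(F_j-F_i)\phi,\qquad G_\ell(\phi)=\frac1{m^2}\sum_{i,j}\omega_{ij}(\ell)g_{ij}(\phi).$$

Note that $0\le g_{ij}\le2(\Delta_{ij}+\zeta)$. We claim that

$$\int\inf_{\phi\in\Phi}G_\ell(\phi)\,d\ell\le C\{\rho^2\log(1/\rho)+\zeta\}. \tag{13}$$

Whatever the choice of $\phi$, pairs with an index outside $I$ contribute at most $Cm^{-1}\sum_{i\notin I}\kappa_{\rho,i}(\ell)$, by (12). By (10), this has integral at most $C\rho^2$.

Fix $\ell$, and let $I_\ell=\{i\in I:\kappa_{\rho,i}(\ell)>0\}$, which we may assume is nonempty. Put $\tau_i=\langle u,z_i\rangle$ and $\chi(s)=\rho^2/(\rho+|s|)$. For $i,j\in I_\ell$, (11) gives $\|\Pi_u(z_i-z_j)\|\le C\rho$. Since $\sqrt{s^2+w^2}-|s|\le w^2/(w+|s|)$ for $w>0$, we get

$$|\tau_i-\tau_j|\le\Delta_{ij}\le|\tau_i-\tau_j|+C\chi(\tau_i-\tau_j). \tag{14}$$

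Let $p$ and $p'$ minimize and maximize $\tau_i$ over $I_\ell$, and let $\phi$ be a potential from $F_p$ to $F_{p'}$. For $i,j\in I_\ell$,

$$\begin{aligned}(F_j-F_i)\phi&\ge W_1(F_p,F_{p'})-W_1(F_j,F_{p'})-W_1(F_p,F_i)\\&\ge\tau_j-\tau_i-C\chi(\tau_{p'}-\tau_j)-C\chi(\tau_i-\tau_p)-3\zeta .\end{aligned}$$

Using (14) once more,

$$g_{ij}(\phi)\le2(\tau_i-\tau_j)_++C\chi(\tau_i-\tau_j)+C\chi(\tau_{p'}-\tau_j)+C\chi(\tau_i-\tau_p)+4\zeta .$$

The factor $\langle u,\tilde z_j-\tilde z_i\rangle_+$ in $\omega_{ij}$ is bounded, and is at most $(\tau_j-\tau_i+2C_1\rho)_+$. Its product with either of the first two terms is therefore at most $C\rho^2$.

For the next two terms, note that an interval of length $\rho$ contains $\tau_i$ for at most $Cm\rho^c$ indices in $I_\ell$. Since $\kappa_{\rho,i}\le C\rho^{1-c}$,

$$\frac1m\sum_{i\in I_\ell}\kappa_{\rho,i}(\ell)\chi(\tau_i-\tau_p)\le C\sum_{r=0}^{\lceil D/\rho\rceil}\frac{\rho^2}{1+r}\le C\rho^2\log(1/\rho).$$

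The same holds for $p'$. Together with (12), these bounds prove (13).

**Step 3: the objective is accurate on average over lines.** Let $E_\ell=\sup_{\phi\in\Phi}|\hat\sigma_\ell(\phi)-\sigma_\ell(\phi)|$. By (6) and (12),

$$E_\ell\le C2^{-J}+\sum_{s=0}^J\sum_{Q\in\mathcal Q_s}w_Q\{|V_Q(\ell)|+|B_Q(\ell)|\},$$

where

$$V_Q=\frac1m\sum_i\beta_i\kappa_{h_s,i}\,(\hat F_i^3-F_i)(Q),\qquad B_Q=\frac1m\sum_i\beta_i(\kappa_{h_s,i}-\kappa_{\rho,i})F_i(Q).$$

Put $\epsilon_s=2^{sq}/N$. Independence and $\int\kappa_{h,i}^2\,d\ell\le Ch^{1-c}$ give $\int\mathbb EV_Q^2\,d\ell\le Ch_s^{1-c}F_{[m]}(Q)/N$. By Cauchy–Schwarz and (7),

$$\sum_{Q\in\mathcal Q_s}w_Q\int\mathbb E|V_Q|\,d\ell\le C2^{-s}(h_s^{1-c}\epsilon_s)^{1/2}. \tag{15}$$

The term $B_Q$ vanishes if $c=1$ or $h_s=\rho$. The latter case includes $s=0$, because $\rho\ge N^{-1/c}$. Otherwise, expand $\beta_i$ as an affine function of $\tilde z_i$. Apply Lemma 3 with $\xi_i=F_i(Q)$, and with $\xi_i$ equal to $F_i(Q)$ times each coordinate of $\tilde z_i$. Cauchy–Schwarz and Minkowski's inequality then give

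$$\int|B_Q|\,d\ell\le Ch_s^{1/2}\Big(\frac1m\sum_iF_i(Q)^2\Big)^{1/2}\le Ch_s^{1/2}\int_Q\Big(\frac1m\sum_ip_i^2\Big)^{1/2}d\nu .$$

Under Assumption 5, it follows that

$$\sum_{Q\in\mathcal Q_s}w_Q\int|B_Q|\,d\ell\le C2^{-s}h_s^{1/2}\,\mathbf 1\{h_s>\rho\}. \tag{16}$$

With the bandwidths (2), both (15) and (16) are at most $C2^{-s}\epsilon_s^{1/(2c)}$. This sequence increases geometrically because $q>2c$, and $\epsilon_J\le1$. In case (a), therefore,

$$\mathbb E\int E_\ell\,d\ell\le C2^{-J}\le CN^{-1/q}. \tag{17}$$

In case (b), every $B_Q$ vanishes. Summing (15) then gives the bound $C(N\rho^{c-1})^{-1/q}\le CN^{-2/(2q+c-1)}$ in place of (17).

**Step 4: from potentials to the mirror.** The identity $t_+-(-t)_+=t$ shows that

$$\sigma_\ell(\phi)=\frac1{m^2}\sum_{i,j}\omega_{ij}(\ell)(F_j-F_i)\phi .$$

Thus $G_\ell+\sigma_\ell$ does not depend on $\phi$, and so $G_\ell(\hat\phi_\ell)\le\inf_\phi G_\ell(\phi)+2E_\ell$. Each $g_{ij}$ is affine in $\phi$. Writing $\hat g_{ij}=g_{ij}(\hat\phi_{ij})\ge0$ and integrating, we obtain

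$$\frac1{m^2}\sum_{i,j}\Omega_{ij}\hat g_{ij}\le C\{\rho^2\log(1/\rho)+\zeta\}+2\int E_\ell\,d\ell. \tag{18}$$

Next we bound the weights from below. Let $v=\tilde z_j-\tilde z_i\ne0$. Since $\|v\|\le C$, the directions with $\|\Pi_uv\|\le\rho$ and $\langle u,v\rangle\ge\|v\|/2$ have measure at least $\rho^{c-1}/C$. For each of them, $\int\kappa_{\rho,i}\kappa_{\rho,j}\,db\ge\rho^{1-c}/C$. Hence $\Omega_{ij}\ge\|v\|/C$.

Let $i,j\in I$. If $\Delta_{ij}\le4C_1\rho$, then $\Delta_{ij}\hat g_{ij}\le C\rho^2$. Otherwise (11) gives $\Delta_{ij}\le2\|\tilde z_j-\tilde z_i\|\le C\Omega_{ij}$. Using (10) for the remaining pairs,

$$\frac1{m^2}\sum_{i,j}\Delta_{ij}\hat g_{ij}\le C\rho^2+\frac C{m^2}\sum_{i,j}\Omega_{ij}\hat g_{ij}. \tag{19}$$

Finally, for $i<j$, let $s_{ij}=|\{(\hat F_j^4-F_j)-(\hat F_i^4-F_i)\}\hat\phi_{ij}|$. The function $\hat\phi_{ij}\in\Phi$ is independent of the fourth quarter, so $\mathbb Es_{ij}\le Cn^{-1/2}$. Both before and after clipping,

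$$-\hat g_{ij}-\zeta-s_{ij}\le\hat\Delta_{ij}-\Delta_{ij}\le\zeta+s_{ij}.$$

Considering the two signs of $\hat\Delta_{ij}-\Delta_{ij}$ separately gives $e_{ij}\le2\Delta_{ij}\hat g_{ij}+2D(\zeta+s_{ij})$. In case (a), Proposition 1 and (17)–(19) now yield

$$\mathbb E\,\mathsf L_1\le C\,\mathbb E\bar e\le C\{N^{-1/q}+n^{-1/2}+\rho^2\log(1/\rho)+\zeta\}.$$

For the four possible values of $\rho$ in (3), the term $\rho^2\log(1/\rho)$ is at most $CN^{-1/q}$, $Cn^{-1/2}$, $r_0^2\log(1/r_0)$ and $\zeta$, respectively. The second bound uses $\log m\le n^{1/3}$. This proves (a).

For (b), use the replacement for (17), and note that the additional value of $\rho$ contributes at most $N^{-2/(2q+c-1)}\log N$. ∎

### A.5 Proof of Theorem 4

We use moment matching, which was developed by Lepski et al. (1999) and applied to $W_1$ by Liang (2019). For every integer $L\ge1$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with the same first $L$ moments and

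$$\int|t|\,d\pi_1-\int|t|\,d\pi_0\ge b_0/L,$$

where $b_0>0$ is absolute. This is Lemma 1 of Cai and Low (2011), combined with Bernstein's bound on polynomial approximation of $|t|$.

**Lemma 4.** *In the family of Section 5.2, let $R$ be sufficiently large and at least $n\,|\{i:w_i\ne0\}|$. For every estimator $\hat t$, some $\theta$ has $|\hat t-\bar\theta|\ge1/(C\log R)$ with probability at least $1/4$.*

*Proof.* Take $L=\lceil\log_2R\rceil+2$, and draw the $\theta_r$ independently, either all from $\pi_0$ or all from $\pi_1$. The assignment of observations to balls has a law that does not depend on $\theta$. At most $R$ observations have $w_i\ne0$. The probability that some small ball receives more than $L$ of them is at most

$$R\binom R{L+1}(2R)^{-L-1}\le\frac18 .$$

For every other assignment, the likelihood is a product over $r$ of polynomials in $\theta_r$ of degree at most $L$. Its averages under the two priors agree. The two marginal laws of the data are thus within $1/8$ in total variation.

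By Chebyshev's inequality, $\bar\theta$ is within $b_0/(4L)$ of its prior mean with probability at least $7/8$. Test between the priors by comparing $\hat t$ with the midpoint of these means. The two error probabilities sum to at least $7/8$. Hence the two probabilities of $|\hat t-\bar\theta|\ge b_0/(4L)$ sum to at least $5/8$. ∎

*Part (a).* Let $p$ be the least even integer with $p^c\ge m$. Let $v_1,\dots,v_m$ be the first $m$ points of $(2p\sqrt c)^{-1}\{1,\dots,p\}^c$, with the first coordinate varying fastest. These points have norm at most $1/2$ and satisfy Assumption 4 with $r_0=m^{-1/c}$.

For any bounded configuration satisfying Assumption 4, a slab of width $r\ge r_0$ holds at most $Crm$ points. When $r_0$ is small, this bounds both the covariance and the mean pairwise distance from below. In particular, the configurations used here satisfy Assumption 2.

First take $w_i=v_i$ and $R=N$. By (5), the mean pairwise distance of the mirror is an affine function of $\bar\theta$ with slope at least $\delta/C$. Any estimated mirror estimates this quantity within $2\mathsf L_1$. Lemma 4 gives the lower bound $N^{-1/q}/(C\log N)$.

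Next take $F_i=P_{v_i'}$, where $v_i'=v_i$ for odd $i$, and

$$v_{2r}'=v_{2r}+\frac{t_r}{2\sqrt n}\,\mathbf e_1,\qquad t_r\in\{0,1\}.$$

These points lie in two translates of the lattice, so Assumption 4 still holds. Since $\chi^2(P_v,P_{v'})\le\|v-v'\|^2/2$, Pinsker's inequality shows that changing one $t_r$ changes the law of the data by at most $1/4$ in total variation. It changes $\Delta_{2r-1,2r}$ by $\alpha/(2\sqrt n)$.

Under independent uniform $t_r$, each of these distances therefore has Bayes risk at least $n^{-1/2}/C$. The pairs are disjoint, so the sum of their errors is at most $m\mathsf L_1$. This gives the lower bound $n^{-1/2}/C$, and (a) follows.

*Part (b).* For an integer $1\le p\le m-1$, take $R=pn$ and

$$v_i=1-\Big(\frac{m-i}m\Big)^{1/d},\qquad w_i=\Big\{1-\Big(\frac{m-i}p\Big)^{1/d}\Big\}_+ .$$

Both sequences are nondecreasing, so by (5) the points $z_i=\frac\alpha2(v_i+\delta\bar\theta w_i)$ form an exact mirror. Their variance is at least $\alpha^2/4$ times that of the $v_i$, which is bounded below over $m\ge2$.

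Since $w_1=0$ and $w_m=1$, the distance $\Delta_{1m}$ is affine in $\bar\theta$ with slope $\alpha\delta/2$. By Lemma 4, for some $\theta$,

$$\mathsf L_\infty\ge\frac{(pn)^{-1/q}}{C\log(pn)}$$

with probability at least $1/4$. The choice $p=1$ proves the first claim.

For the second, take $p=\lceil mN^{-d/(q+d)}\rceil$, which is at most $m-1$ for large $n$. Then

$$N^{q/(q+d)}\le pn\le2\max\{n,N^{q/(q+d)}\},$$

which gives the stated rate and shows that $\delta(m/p)^{1/d}\le1/8$. Since $|w_i-w_j|\le(m/p)^{1/d}|v_i-v_j|$, we have $\Delta_{ij}\le|v_i-v_j|\le(|i-j|/m)^{1/d}$. Thus Assumption 3 holds with $a=1$. ∎

### A.6 Proof of Corollary 1

*Upper bound.* Let $\epsilon$ be the least power of two that is at least $\max(N^{-1/q},m^{-1/d})$. We may assume that $\epsilon$ is small. Merge the samples, quarter by quarter, within each dyadic cube of side $\epsilon$. This produces $m'=\epsilon^{-d}$ samples of size $n'=N\epsilon^d$, and $n'\ge N^{2/q}$ because $q\ge d+2$. Associate with each cube the average of its laws and the value of $f$ at its center.

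Assumptions 1 and 5 pass to the averages by convexity. The Lipschitz property gives $\zeta\le C\epsilon$. The fraction of cubes whose mirror values lie within $r\ge\epsilon$ of a point $v$ is at most

$$\mathbb P\{\|f(X)-v\|\le r+C\epsilon\}\le Cr^c .$$

So Assumption 4 holds with $r_0=\epsilon$, and the covariance bound follows from the slab argument in Appendix A.5. Also $\log m'\le(n')^{1/3}$, since $N$ is large.

Theorem 3(a) gives $\mathbb E\,\mathsf L_1\le C\epsilon$. Extending the estimate as a constant on each cube adds at most $C\epsilon$.

*Lower bound.* Use the family of Section 5.2 with $R=N$ and $v(x)=w(x)=(x^1,\dots,x^c)/(2\sqrt c)$. The argument with the mean pairwise distance in Appendix A.5, with integrals in place of sums, gives $N^{-1/q}/(C\log N)$ for large $N$.

Next let $\psi(x)$ be the distance from $x^1$ to the nearest first coordinate of a design point. Put $v'(x)=v(x)+\psi(x)\mathbf e_1/(4\sqrt c)$. The families $P_{v(x)}$ and $P_{v'(x)}$ both belong to the class and generate identically distributed data.

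Every rigid image of the mirror $\alpha v$ is affine. By scaling, the mean distance of $\psi$ from any affine function on a design cube is at least $m^{-1/d}/C$. By the triangle inequality, every estimator has risk at least $m^{-1/d}/C$ on one of the two families. This also covers bounded $N$. ∎
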